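# On the Largest Markov Order That a Sample Can Certify

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large a Markov order can be certified from $n$ symbols of a mixing source with infinite memory. Universal Markov orders, which compare a code length with the empirical entropy, asymptotically never exceed $h^{-1}\log n$, where $h$ is the entropy rate. We instead compare the code length of a string with the code lengths of its rearrangements that preserve the frequencies of short substrings. The resulting estimator, the shuffle order, is consistent for all stationary ergodic sources. For codes of small redundancy it has three further properties. First, for Hölder Gibbs measures and positive hidden Markov sources, it attains an explicit threshold that no estimator based on exact tests can pass. Second, for sources with subexponentially decaying memory, it is asymptotically at least $2h^{-1}\log n$. Third, for a class of such sources that includes long-range Ising chains, it is asymptotic to the maximal repetition length, and no valid lower confidence bound grows faster.

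## 1. Introduction

Let $\mathbb X$ be an alphabet of $D\ge2$ symbols, and let $P$ be the law of a stationary process $(X_i)_{i\in\mathbb Z}$ over $\mathbb X$. Logarithms are natural. We write $h_k$ for the entropy of a symbol given the $k$ preceding ones, $h=\lim_k h_k$ for the entropy rate, and $h_k(x)$ for the empirical version of $h_k$ on a string $x\in\mathbb X^n$. The Markov order $M^P$ is the least $k$ with $h_k=h$, or infinity if there is none.

Many consistent estimators of $M^P$ are known, see [7, 8, 16]. When $M^P=\infty$, however, consistency says only that the estimator diverges. An estimator that rarely overestimates is a lower confidence bound, and its value tells how much memory the sample has proved. We ask how large this value can be.

Building on [15, 18], Dębowski [8] defined the universal Markov order
$$\mathbf M(x):=\min\{k\ge0:(n-k)h_k(x)\le \mathbf H(x)\},$$
where $\mathbf H$ is the length of a universal code. He proved that, for every such code,
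$$\limsup_{n\to\infty}\frac{\mathbf M(X_1^n)}{\log n}\le\frac1h\quad\text{almost surely}.\tag{1}$$
He contrasted (1) with the cruder bound $\mathbf M(x)\le L(x)+1$, where $L(x)$ is the length of the longest substring occurring twice in $x$. Talata [20] studied the divergence of penalized likelihood estimators. For memory decaying in a range of exponential rates, he obtained upper and lower bounds of order $\log n$ with different constants. For faster decay, he matched an estimator to the oracle version of its own criterion. These results concern particular estimators and leave the best possible rate open.

Let the *type class* $T_k(x)$ consist of the strings of length $n$ that have the same first $k$ symbols as $x$ and the same number of occurrences of every string of length $k+1$. We define the rank of $x$ and its *shuffle order* by
$$r_k(x):=\frac{\#\{y\in T_k(x):\mathbf H(y)\le \mathbf H(x)\}}{\#T_k(x)},\qquad \mathbf S(x):=\min\{k\ge0:r_k(x)>(n+1)^{-2}\}.$$
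Thus order $k$ is rejected when $x$ compresses better than nearly all its shuffles.

The growth of $\mathbf S$ is governed by the sum
$$G(n,k):=\sum_{w\in\mathbb X^k}R_n(w)I_w,\tag{2}$$
where
$$R_n(w):=nP(w)\min\{1,nP(w)\},\qquad I_w:=I(X_{-\infty}^0;X_{k+1}^\infty\mid X_1^k=w).$$
Here $I_w$ is the mutual information that bypasses the context $w$, and $R_n(w)$ roughly counts the repeated occurrences of $w$. The results are arranged as follows.

- In Section 2, we show that $\mathbf S$ is consistent for every universal code and every stationary ergodic measure. We also define the estimators with which it is compared.
- In Section 3, we give two upper bounds. No valid estimator can go substantially beyond the maximal repetition length. Moreover, the relative entropy between a sample and its shuffle is at most a constant times $G(n,k)$, plus a small remainder.
- In Section 4, we construct a test that shows the latter bound to be sharp up to a factor $n^{o(1)}$ for Hölder Gibbs measures. We then transfer its power to $\mathbf S$.
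- In Section 5, we obtain the optimal rates of growth. The main results are Theorem 9, for rapidly decaying memory, and Theorem 11, for long memory.

Several ingredients have a history. Conditional tests on type classes rest on Whittle's work [22] and are developed in [3, 17]. For $k=0$, compressed length is used as a permutation statistic in [21]. Gagie [10] observed that a string without repeated $k$-blocks can be produced by a deterministic chain of order $k$. Rearranging a string at its repetitions is standard in sequence assembly [1]. Coincidences of contexts are used to test conditional independence from independent samples [5], and they were recently proposed as a witness of non-Markovianity in [23]. Our contribution is the matching pair of bounds for a single trajectory, with $k$ growing with $n$, and the optimal estimator that follows from them.

## 2. Shuffle orders

A code is a function $\mathbf H=-\log\mathbf\Pi$, where $\mathbf\Pi\ge0$ has sum at most one over all finite strings. It is *universal* if $\mathbf H(X_1^n)/n\to h$ almost surely for every stationary ergodic measure.

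We view a string of length $k+\ell$ as a walk with $\ell$ steps in the de Bruijn graph, which has vertex set $\mathbb X^k$ and edge set $\mathbb X^{k+1}$. A type class consists of the walks with a given initial vertex and given edge counts. These data also determine the final vertex. Hence replacing a segment of a string by another member of the segment's type class does not change the type class of the whole string.

**Definition 1.** A possibly randomized estimator $\hat M$ on $\mathbb X^n$ has *level* $\alpha$ if $Q(\hat M>k)\le\alpha$ for every $k$ and every stationary ergodic Markov measure $Q$ of order at most $k$. It is *exact of level* $\alpha$ if this inequality holds whenever $Q$ is uniform on a type class of order $k$. The level may depend on $n$.

A chain of order $k$ is constant on type classes, so an exact estimator of level $\alpha$ has level $\alpha$. The shuffle order is exact of level $(n+1)^{-2}$ by construction. The universal Markov order has level $\mathbf\Pi(\mathbb X^n)$, because $\mathbf M(x)>k$ implies $Q(x)\le e^{-(n-k)h_k(x)}<\mathbf\Pi(x)$.

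Exactness also follows from the classical requirement of unbiasedness. Suppose that a test rejects with probability at most $\alpha$ under all chains of order $k$, with any initial law, and with probability at least $\alpha$ under all other Markov chains. By continuity, it satisfies the hypothesis of the following completeness theorem, which goes back to Denny and Wright [9].

**Theorem 1.** *Let $k<n$, and let $\varphi:\mathbb X^n\to[0,1]$ have expectation $\alpha$ under every chain of order $k$ with positive transition probabilities and any initial law. Then $\varphi$ has mean $\alpha$ on every type class of order $k$.*

**Proof.** Fix the initial vertex and a Hamiltonian cycle of the de Bruijn graph. Take the transition probabilities of the edges off this cycle as free parameters. The probability of a string is a polynomial in them. Its unique term of lowest degree is the monomial that records the counts of the off-cycle edges.

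These counts determine the type class. Indeed, if two walks share them, the difference of their edge counts is an integer flow on the cycle with sum zero. If the final vertices differ, this flow is an integer constant plus the indicator of a nonempty proper arc, and so its sum is not zero. Thus the final vertices agree and the flow vanishes. The polynomials of distinct type classes are therefore linearly independent, which gives the claim. $\square$

**Theorem 2.** *For a universal code and a stationary ergodic measure $P$, we have $\mathbf S(X_1^n)\to M^P$ almost surely.*

**Proof.** If $M^P<\infty$, then $P(\mathbf S(X_1^n)>M^P)\le(n+1)^{-2}$, which is summable. Now fix $k<M^P$. At most $e^{\mathbf H(x)}$ strings have code length at most $\mathbf H(x)$. Whittle's formula [22] gives $\log\#T_k(x)=(n-k)h_k(x)+O(\log n)$. Hence, almost surely,
$$\limsup_{n\to\infty}\frac1n\log r_k(X_1^n)\le h-h_k<0,$$
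so order $k$ is eventually rejected. $\square$

## 3. Two upper bounds

The first bound applies to all estimators and all stationary sources. It is a stationary version of Gagie's argument [10].

**Theorem 3.** *We have $\mathbf S(x)\le L(x)+1$. If $\hat M$ has level $\alpha$ and $1\le k\le n\le N$, then*
$$P(\hat M(X_1^n)>k)\le\alpha+3kn/N+P(L(X_1^N)\ge k).$$

**Proof.** If $k>L(x)$, the walk $x$ visits no vertex twice. Then $T_k(x)=\{x\}$ and $r_k(x)=1$.

For the second claim, take $y\in\mathbb X^N$ with $L(y)<k$ and read it cyclically. Its cyclic $(k+1)$-block frequencies define a stationary ergodic chain $Q_y$ of order at most $k$. At most $2k$ cyclic positions carry a repeated $k$-block, since each repetition involves a block that wraps around. Start $Q_y$ at a uniformly random position $t$. It copies $y$ until it meets one of these positions. Thus it outputs $y_t^{t+n-1}$ for all but at most $2kn$ values of $t\le N-n+1$. Writing $\varphi(x)$ for the probability that $\hat M(x)>k$, we obtain
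$$\frac1N\sum_{t=1}^{N-n+1}\varphi(y_t^{t+n-1})\le\alpha+\frac{2kn}N.$$
Put $y=X_1^N$ and take expectations. $\square$

For the second bound we need some regularity. For strings $a,w,b$, possibly empty, let
$$\rho(a,w,b):=\log\frac{P(awb)P(w)}{P(aw)P(wb)},\qquad\lambda_k:=\sup_{a,b,\ |w|\ge k}|\rho(a,w,b)|.$$

**Definition 2.** A stationary measure that is positive on all strings is *regular* if $\lambda_0<\infty$ and $\lambda_k=O(k^{-\delta})$ for some $\delta>0$. It is *rapidly regular* if this holds for every $\delta>0$.

If $\log P(x_0|x_{-\infty}^{-1})$ changes by at most $v_j$ when $x_{-\infty}^{-j-1}$ is altered, then $\lambda_k\le\sum_{j\ge k}v_j$. The numbers $v_j$ decay exponentially for Gibbs measures of Hölder potentials on the full shift [4] and for hidden Markov sources with positive parameters [2]. These sources are therefore rapidly regular.

From now on $P$ is regular and $B:=e^{\lambda_0}$. The letters $c,C$ denote positive constants, which depend only on $B$ unless the context says otherwise. We use two facts repeatedly. The first is
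$$B^{-1}P(u)P(v)\le P(uv)\le BP(u)P(v).\tag{3}$$
By summation, (3) also holds when a gap separates $u$ and $v$. The second is
$$|\rho(a'a,w,b)-\rho(a,w,b)|=|\rho(a',aw,b)|\le\lambda_{|w|+|a|},\tag{4}$$
together with its mirror image for $b$.

Let $I_w^{(d)}$ be the version of $I_w$ with only $d$ symbols on each side. It is a conditional expectation of $\rho$, and it increases to $I_w$. For $w\in\mathbb X^k$, we thus have
$$I_w\le\lambda_k,\qquad I_w-I_w^{(d)}\le2\lambda_d,\qquad\sum_{w\in\mathbb X^k}P(w)I_w\ge h_k-h.\tag{5}$$
We also need to control overlapping repetitions. Put
$$q(w):=\sum_{1\le\ell<k}P(X_{\ell+1}^{\ell+k}=w\mid X_1^k=w).$$
A closed walk with $\ell$ steps is determined by its last $\ell$ symbols, so (3) gives
$$\sum_{w\in\mathbb X^k}q(w)\le Bk.\tag{6}$$

The law of a shuffled sample is $\bar P(x):=P(T_k(x))/\#T_k(x)$. Let $\Delta(n,k)$ be the relative entropy $D(P\|\bar P)$ on $\mathbb X^n$. It is the minimum of $D(P\|Q)$ over the laws $Q$ that are constant on type classes. This constancy passes to prefixes, so $\Delta(n,k)$ is nondecreasing in $n$.

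**Theorem 4.** *Let $\varepsilon_k:=k\lambda_k^2+\sum_{d\ge k}\lambda_d^2$. For $n\ge\max\{k,2\}$,*
$$\Delta(n,k)\le C\,[G(n,k)+\varepsilon_k].$$
*Consequently, every exact estimator of level $\alpha$ satisfies*
$$P(\hat M(X_1^n)>k)\le\alpha+C\sqrt{G(n,k)+\varepsilon_k}.$$

**Proof.** The second claim follows from the first by Pinsker's inequality. The obstacle to the first is that a type class is not a product space, since reconnecting a walk at a repeated vertex detaches a loop. We obtain a product space by allowing loops. For Markov chains, the link between Poisson loop ensembles and Eulerian graphs is known [14].

*Step 1: weights.* For a walk $c$, let $p(c)$ be its probability given its first vertex. Concatenating $c=aw$ with $c'=wb$ at the vertex $w$ gives
$$p(cc')=p(c)p(c')e^{\rho(a,w,b)}.\tag{7}$$
For a closed walk $c$ with $\ell\ge1$ steps, put $\omega(c):=\lim_{j}p(c^{j+1})/p(c^j)$. The limit exists by (4). It is the product, over one period, of the conditional probabilities of the symbols given their periodic pasts. Hence it is invariant under rotations of $c$. By (3), we have $\omega(c)\le Bp(c)$, and $\omega(c)\le BP(y)$ for any $\ell$ consecutive symbols $y$ of the periodic sequence.

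*Step 2: the extended space.* A *graph* is a list $e_1,\dots,e_m$ of de Bruijn edges, with $m\ge0$, together with a dummy edge $e_0$ between any two vertices, possibly equal. A *routing* is a permutation $\sigma$ of $\{0,\dots,m\}$ such that $e_{\sigma(i)}$ starts where $e_i$ ends. After $e_0$ is deleted, the cycle through $0$ becomes a walk $x$, called the path. The other cycles are called loops. Let $z:=1-1/n$, and give a graph with a routing the probability
$$\mu\ \propto\ \frac{z^m}{m!}\,P(x)\prod_{\text{loops }c}\omega(c).$$
By the exponential formula, $\mu$ has the following description. The path has $\ell$ steps with probability $(1-z)z^\ell$ and is then distributed as $X_1^{k+\ell}$. The loops form an independent Poisson process, in which a closed walk $c$ with $\ell$ steps has intensity $z^\ell\omega(c)/\ell$ and its starting point is forgotten. The total intensity is at most $B\sum_\ell z^\ell/\ell<\infty$.

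Let $\bar\mu$ have the same law of the graph and a uniformly random routing. Condition on the graph and on the loops. The path then has law $P$ conditioned on a type class under $\mu$, and it is uniform on that class under $\bar\mu$. The chain rule gives
$$D(\mu\|\bar\mu)\ge\sum_{\ell}(1-z)z^\ell\Delta(k+\ell,k)\ge z^n\Delta(n,k)\ge\tfrac14\Delta(n,k).\tag{8}$$

*Step 3: reduction to single visits.* Call the passage from $e_i$ to $e_{\sigma(i)}$ the *visit* $i$. Let $w_i$ be its vertex, and let $d_w$ be the number of visits to $w$. The routings of a graph form the product, over $w$, of the sets of bijections between the $d_w$ incoming and the $d_w$ outgoing edges.

We use the modified logarithmic Sobolev inequality for random transpositions [11, 12], in the normalization of [19, Lemma 1]. For a positive probability $\nu$ on the permutations of $d$ points, it states that
$$D(\nu\|\mathrm{uniform})\le\frac1d\sum_{i<j}\sum_\sigma[\nu(\sigma)-\nu(\sigma^{ij})]\log\frac{\nu(\sigma)}{\nu(\sigma^{ij})},$$
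where $\sigma^{ij}$ exchanges the values at $i$ and $j$. Tensorization of entropy yields
$$D(\mu\|\bar\mu)\le\sum_{\text{graphs},\,\sigma}\ \sum_{\substack{i<j\\ w_i=w_j}}\frac1{d_{w_i}}[\mu(\sigma)-\mu(\sigma^{ij})]\log\frac{\mu(\sigma)}{\mu(\sigma^{ij})}.\tag{9}$$

Let $Y_i(\sigma)$ be the supremum of $\rho(a,w_i,b)^2$ over the strings $a$ and $b$ read immediately before and after visit $i$. A loop may be traversed any number of times for this purpose. Note that $Y_i\le\lambda_k^2$.

Cut both $\sigma$ and $\sigma^{ij}$ at the visits $i$ and $j$. The resulting pieces are the same. By (7), each of the two weights equals a common factor times $e^{\rho_i+\rho_j}$, where $\rho_i^2\le Y_i$ and $\rho_j^2\le Y_j$ in the respective routing. In particular, the ratio of the weights lies in $[B^{-4},B^4]$. For such ratios,
$$(u-v)\log(u/v)\le C\min\{u,v\}\log^2(u/v).$$
Inserting this in (9) and using the symmetry between $\sigma$ and $\sigma^{ij}$, we get
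$$D(\mu\|\bar\mu)\le C\,\mathbf E_\mu\sum_iY_i\,\mathbf 1\{d_{w_i}\ge2\}.\tag{10}$$

*Step 4: a maximal inequality.* Consider a finite stretch $awb$ of the process with a marked $k$-block $w$. Let $Y'$ be the maximum of $\rho(a',w,b')^2$ over suffixes $a'$ of $a$ and prefixes $b'$ of $b$. We claim that
$$\mathbf E[Y'\mid w]\le CI_w.\tag{11}$$
Under the product of the conditional laws of $a$ and $b$ given $w$, the likelihood ratio $e^{\rho(a',w,b')}$ is a martingale in each of the lengths $|a'|$ and $|b'|$. Two applications of Doob's inequality bound the mean of $\max(e^{\rho}-1)^2$ by $16$ times the mean of $(e^{\rho(a,w,b)}-1)^2$. On $[1/B,B]$, the functions $\log^2t$, $(t-1)^2$ and $t\log t-t+1$ are comparable. Finally, the joint law is at most $B$ times the product law. This proves (11).

*Step 5: evaluation of (10).* Call $w$ *rare* if $nP(w)\le1$. By (3) and $\omega\le Bp$,
$$\mathbf E_\mu d_w\le C[nP(w)+q(w)].\tag{12}$$

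We first reduce the loops to stretches of the process. By the Mecke formula, a sum over visits on loops is evaluated by summing over closed walks $c$ that start at the visit, with weight $z^\ell\omega(c)$. The other components then form an independent sample of $\mu$.

Loops with $\ell<3k$ contribute at most $3Bk\lambda_k^2$. For a longer loop, write one period as $y=awb$, where $w$ is the visit and $|a|=d=\lfloor(\ell-k)/2\rfloor$. Then $\omega(c)\le BP(y)$, and (4) gives $Y_i\le2Y'+8\lambda_{k+d}^2$. The last term contributes at most $C\varepsilon_k$ in total.

A second occurrence of $w$ may wrap around the two ends of $y$. By (3), the probability of seeing both it and the marked $w$ is at most $kB^3P(w)^2$. For rare $w$, these occurrences contribute at most
$$Cnk\lambda_k^2\sum_{w\text{ rare}}P(w)^2\le C\varepsilon_k.$$

What remains, for both the path and the loops, is a weighted sum over stretches of the process with one marked block and at most $\ell$ other blocks. The weights are $(1-z)z^\ell$ for each of the $\ell+1$ positions on the path, and $Bz^\ell$ for the loops. Their sum is at most $Cn$, and their sum with the extra factor $\ell$ is at most $Cn^2$. For one stretch, we bound the expectation of $Y'$ on each of four events.

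- The marked block is not rare. By (11), the contribution is at most $CG(n,k)/n$.
- It is rare and occurs in another component. By independence, (6), (11) and (12), the contribution is at most $C[G(n,k)+k\lambda_k^2]/n$.
- It is rare and has an overlapping occurrence in the stretch. The contribution is at most $2\lambda_k^2\sum_{w\text{ rare}}P(w)q(w)\le Ck\lambda_k^2/n$.
- It is rare and recurs on a given side after a gap of $d\ge0$ symbols. Let $Y''$ be $Y'$ with that side truncated to $d$ symbols, so that $Y'\le2Y''+2\lambda_{k+d}^2$. Given the symbols that determine $Y''$, the recurrence has probability at most $BP(w)$. The contribution is at most $C[G(n,k)/n^2+\lambda_{k+d}^2/n]$.

There are at most $\ell$ events of the last kind. One stretch therefore contributes at most $C[(1+\ell/n)G(n,k)+\varepsilon_k]/n$. Summing with the weights and using (8) and (10) completes the proof. $\square$

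## 4. A matching lower bound

We first note that regular measures are $\psi$-mixing, and hence ergodic. Put
$$\psi_s:=B^3(e^{-m/B}+\lambda_m),\qquad m=\lfloor\sqrt s\rfloor.$$

**Theorem 5.** *The conditional probability of a string $v$, given a string $u$ that precedes it with a gap of at least $s$ symbols, lies between $(1-\psi_s)P(v)$ and $(1+\psi_s)P(v)$.*

**Proof.** For a gap $g$, let $F_g(u)$ be this probability divided by $P(v)$. The numbers $\phi(g):=\sup_{u,v}|F_g(u)-1|$ are nonincreasing and at most $B$. For $|w|=m$, we have $|F_g(uw)-F_g(w)|\le B^2\lambda_m$. Stationarity gives $\sum_wP(w)[F_g(w)-1]=0$. So, up to an error of $B^2\lambda_m$, the difference $F_{g+m}(u)-1$ equals
$$\sum_{w\in\mathbb X^m}[P(w|u)-P(w)/B]\,[F_g(w)-1].$$
The coefficients are nonnegative and sum to $1-1/B$. Thus $\phi(g+m)\le(1-1/B)\phi(g)+B^2\lambda_m$. Iterating $m$ times gives the claim. $\square$

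The next test collects a little evidence from each repetition. For $U\subseteq\mathbb X^k$, write $R_U:=\sum_{w\in U}R_N(w)$ and $G_U:=\sum_{w\in U}R_N(w)I_w$.

**Theorem 6.** *For $\eta\in(0,1)$, there are constants $c,C$, depending only on $\eta$ and $B$, with the following property. Let $s\ge\max\{k,1\}$ and $N\ge3$, and suppose that*
$$G_U\ge C(\log N+\psi_sR_U)\log N.\tag{13}$$
*Then some test $\varphi:\mathbb X^{4sN}\to[0,1]$ has expectation at least $1-\eta$ under $P$ and mean at most $e^{-cG_U}$ on every type class of order $k$.*

**Proof.** Since $G_U\le\lambda_0R_U$, we may assume that $\psi_s\le1$.

*Step 1: the statistic.* Cut the string into $N$ cells of length $4s$. The *window* of a cell is its prefix $awb$ with $|a|=|b|=s$ and $|w|=k$. Give each window an independent label, uniform on $\{1,\dots,K_w\}$, where $K_w:=\lceil NP(w)\rceil$. Its *key* is the pair consisting of $w$ and the label.

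A *chord* is a key with $w\in U$ that occurs exactly twice. If its windows are $awb$ and $a'wb'$, its score is
$$\xi:=\frac{f-g}{f+g},\qquad f:=\frac{P(awb)P(a'wb')}{P(w)^2},\qquad g:=\frac{P(awb')P(a'wb)}{P(w)^2}.$$
Let $m$ be the number of chords, and put $\Xi:=\sum\xi$ and $V:=\sum\xi^2$.

*Step 2: the law on a type class.* Cut the walk at the central vertices of both windows of every chord. For a set $F$ of chords, reconnect the pieces crosswise at the chords in $F$, carrying the labels along. The result is a path and some number $\ell(F)$ of loops. Call $F$ *admissible* if $\ell(F)=0$, and let $\theta$ be the fraction of the $2^m$ sets that are admissible.

An admissible $F$ produces a labelled string in the same type class. The interior pieces have numbers of steps divisible by $4s$, so the windows stay aligned with the cells. The chords are unchanged, and the scores of the chords in $F$ change sign.

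These rearrangements partition the labelled strings into equivalence classes, on which $V$ and $\theta$ are constant. Each member of a class arises from the same number of admissible sets, namely the number of permutations of identical interior pieces. If the string is uniform on a type class, all members of an equivalence class are equally probable. Hoeffding's inequality for a uniformly random $F$ therefore bounds the probability of the event
$$\{\Xi\ge t,\ V\le v,\ \theta\ge\theta_0\}\qquad\text{by}\qquad\theta_0^{-1}e^{-t^2/(2v)}.\tag{14}$$

*Step 3: independent windows.* Suppose for now that the windows are independent, each with law $P$. Given $w$, both $f$ and $g$ are probability distributions of $(a,b,a',b')$, and swapping $b$ with $b'$ exchanges them. Hence
$$\mathbf E[\xi\mid w]=\mathbf E[\xi^2\mid w]=\frac12\sum\frac{(f-g)^2}{f+g}=:\delta_w.$$
Since $f\le B^4g$, we have $\delta_w\ge c\chi^2(f\|g)\ge cD(f\|g)$. Passing to the marginals of $(a,b)$ gives $\delta_w\ge cI_w^{(s)}$.

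A key has probability $\tau_w=P(w)/K_w\le1/N$. It is a chord with probability comparable to $N^2\tau_w^2$, and $K_wN^2\tau_w^2$ lies between $R_N(w)/2$ and $R_N(w)$. By (5) and (13),
$$\Gamma:=\mathbf E\,\Xi=\mathbf E V\ge c(G_U-2\lambda_sR_U)\ge cG_U/2.$$
Deleting one window changes $\Xi$ only if its key occurs two or three times. Three occurrences are at most a third as likely as two. The Efron–Stein inequality thus gives $\operatorname{Var}\Xi\le3\Gamma$.

Next, choose $F$ by tossing a fair coin for each key. Given the chords and $F$, the $2m$ ends of the chords appear in uniformly random order. Join the two ends of the string at an extra point. Then $\ell(F)+1$ is the number of cycles in the product of a fixed involution and a uniformly random cyclic permutation of $2m+1$ points.

Follow the cycles of this product, revealing the cyclic permutation one value at a time. After $j<2m$ values, the next is uniform on $2m-j$ possibilities, and at most one of them closes the current cycle. Therefore
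$$\mathbf E\,\ell(F)\le1+\log N.$$

*Step 4: the true windows.* By Theorem 5, the law of a window given the earlier ones is $(1-\psi_s)P+\psi_sP'$, where $P'\le2P$. We can therefore obtain the true windows from independent ones by marking each index with probability $\psi_s$ and redrawing the marked windows, with their labels.

Call a key with $w\in U$ *spoiled* if it is carried by a marked index and by another index, each in either of the two models. Keys that are not spoiled give the same chords and scores in both models. Given the past, an index carries a fixed key in some model with probability at most $3\tau_w$. It does so and is marked with probability at most $3\psi_s\tau_w$. So the number $J$ of spoiled keys satisfies $\mathbf EJ\le9\psi_sR_U$.

Between the two models, each of $\Xi$, $V$ and $\ell(F)$ changes by at most $2J$. For $\ell(F)$, this holds because a transposition changes the number of cycles by one.

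We now apply the Chebyshev and Markov inequalities. Choose $C_1$ large in terms of $\eta$, and then take $C$ in (13) large enough. With $P$-probability at least $1-\eta$, we have $\Xi\ge\Gamma/2$ and $V\le C_1\Gamma$, and at least half of all sets $F$ satisfy
$$\ell(F)\le\ell_0:=C_1(\log N+\psi_sR_U).$$

*Step 5: removing the loops.* If $\ell(F)>0$, some chord touches two different components, since the original walk connects all the pieces. Switching that chord merges the two components. Thus $F$ is within $\ell(F)$ switches of an admissible set. At most $(m+1)^{\ell_0}\le N^{\ell_0}$ sets are within $\ell_0$ switches of a given set. On the event of Step 4, it follows that $\theta\ge N^{-\ell_0}/2$.

Let $\varphi(x)$ be the probability, over the labels, of the event in (14) with $t=\Gamma/2$, $v=C_1\Gamma$ and $\theta_0=N^{-\ell_0}/2$. Its expectation under $P$ is at least $1-\eta$. Its mean on a type class is at most $2N^{\ell_0}e^{-\Gamma/(8C_1)}$, which is at most $e^{-cG_U}$ by (13). $\square$

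Theorems 4 and 6 together evaluate the evidence against order $k$.

**Theorem 7.** *For a rapidly regular measure and any fixed $A$, uniformly in $k\le A\log n$,*
$$1+\Delta(n,k)=n^{o(1)}\,[1+G(n,k)].$$

**Proof.** The upper bound follows from Theorem 4, since $\varepsilon_k$ is bounded. For the lower bound, fix $\epsilon\in(0,1)$ and take $s=\lceil n^\epsilon\rceil$, $N=\lfloor n/(4s)\rfloor$, $U=\mathbb X^k$ and $\eta=1/2$. Then $\psi_sR_U\le\psi_sN\to0$. Either $G(N,k)\le C\log^2n$, or Theorem 6 and the data-processing inequality give $\Delta(n,k)\ge cG(N,k)-\log2$. Finally, $G(N,k)\ge(N/n)^2G(n,k)$, and $\epsilon$ is arbitrary. $\square$

The test of Theorem 6 depends on $P$. The shuffle order does not need to know this test, provided that its code compresses the source well. We say that a code has *redundancy exponent at most* $\gamma\in[0,1)$ if
$$\mathbf H(X_1^n)+\log P(X_1^n)\le n^{\gamma+o(1)}\quad\text{almost surely}.$$
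Prefix-free Kolmogorov complexity has exponent $0$ for every computable $P$. A single computable code has exponent $0$ for all positive hidden Markov sources, with any number of states. To obtain it, mix the models with rational parameters, weighted by description length. Rounding the parameters to precision $1/n$ costs $O(\log n)$ in description length and $O(1)$ in log-likelihood. Mixing further with a universal code makes this code universal.

Fix $\eta:=(2eB)^{-2}$. Call order $k$ *refutable at length* $m$ if some test on $\mathbb X^m$ has expectation at least $1-\eta$ under $P$ and mean at most $\eta$ on every type class of order $k$.

**Theorem 8.** *Let the code have redundancy exponent at most $\gamma$, and let $\epsilon>0$. Almost surely, for all large $n$, we have $r_k(X_1^n)\le(n+1)^{-2}$ for every $k$ that is refutable at some length $m\le n^{1-\gamma-\epsilon}$.*

**Proof.** Apply the test to $J=\lfloor n^{\gamma+\epsilon}\rfloor$ consecutive blocks of length $m$ and take the majority. Under $\bar P$, the blocks are independent and uniform given their type classes. Under $P$, their joint law is at most $B^J$ times the product law. Both error probabilities are therefore at most $(2B\sqrt\eta)^J=e^{-J}$. Writing $X=X_1^n$, we infer that
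$$P\big(\bar P(X)/P(X)\ge e^{-J/2}\big)\le e^{-J}+e^{-J/2}.$$
For $T=T_k(X)$, Markov's inequality shows that $\mathbf\Pi(T)/P(T)\le n^3$, except with probability $n^{-3}$. Both exceptional probabilities are summable over $n$ and $k\le n$. Outside the exceptional events,
$$r_k(X)\le\frac{\mathbf\Pi(T)}{\mathbf\Pi(X)\,\#T}=\frac{\mathbf\Pi(T)}{P(T)}\cdot\frac{P(X)}{\mathbf\Pi(X)}\cdot\frac{\bar P(X)}{P(X)}\le n^3\exp\big(n^{\gamma+o(1)}-J/2\big).$$
The right side is eventually smaller than $(n+1)^{-2}$. $\square$

## 5. Optimal growth and long memory

In this section constants may depend on $P$. For real $n>0$, define the threshold
$$\kappa(n):=\min\{k\ge0:G(n,k)\le1\}.$$
By (3), the conditional probabilities of single symbols are bounded away from $0$, and hence from $1$. So $\max_{w\in\mathbb X^k}P(w)$ decays exponentially and $h>0$. Since $G(n,k)\le\lambda_0n^2\max_wP(w)$, we have $\kappa(n)=O(\log n)$. Also, $G(tn,k)\ge tG(n,k)$ for $t\ge1$.

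**Theorem 9.** *Let $P$ be rapidly regular, let the code have redundancy exponent at most $\gamma$, and let $0<\epsilon<1-\gamma$. Then, almost surely,*
$$\mathbf S(X_1^n)\ge\kappa(n^{1-\gamma-\epsilon})\quad\text{for all large }n.$$
*Conversely, every exact estimator of level $\alpha$ satisfies*
$$P\big(\hat M(X_1^n)>\kappa(n^{1+\epsilon})\big)\le\alpha+o(1).$$

**Proof.** Put $m=n^{1-\gamma-\epsilon}$, $s=\lceil n^{\epsilon/8}\rceil$ and $N=\lceil mn^{\epsilon/8}\rceil$. For every $k<\kappa(m)$, we have $G(N,k)\ge n^{\epsilon/8}$. Moreover, $\psi_sN\to0$. For large $n$, Theorem 6 with $U=\mathbb X^k$ shows that all these orders are refutable at length $4sN\le n^{1-\gamma-\epsilon/2}$. Theorem 8 gives the first claim.

For the second, let $k=\kappa(n^{1+\epsilon})$. Then $G(n,k)\le n^{-\epsilon}$. By (5), $k$ tends to $M^P$. Hence $\varepsilon_k\to0$, whether $M^P$ is finite or infinite, and Theorem 4 applies. $\square$

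For $\gamma=0$, the shuffle order is thus optimal among exact estimators at each such source, up to a factor $n^{o(1)}$ in the sample size. The threshold can be computed explicitly, as the next result illustrates.

**Theorem 10.** *Let $P(x)=\pi A_x\mathbf 1$, with $A_x=A_{x_1}\cdots A_{x_n}$, be a stationary two-state hidden Markov source that is not i.i.d. Suppose that the matrices $A_a$, $a\in\mathbb X$, are invertible and have positive entries. Put*
$$\beta(t):=-\lim_{k\to\infty}\frac1k\log\sum_{w\in\mathbb X^k}(\det A_w)^2P(w)^{t-4}.$$
*For a code of redundancy exponent $0$,*
$$\frac{\mathbf S(X_1^n)}{\log n}\to\min_{1\le t\le2}\frac t{\beta(t)}\quad\text{in probability}.$$

**Proof.** Let $u=\pi A_a/P(a)$ and $v=A_b\mathbf 1/P(b)$. Then
$$e^{\rho(a,w,b)}-1=\frac{\det\binom u\pi\,\det A_w\,\det(v,\mathbf 1)}{(uA_w\mathbf 1)(\pi A_wv)}.$$
The denominator is comparable to $P(w)^2$, and the outer determinants are bounded. They are nonzero for some single symbols $a$ and $b$, since otherwise $P$ would be i.i.d. Hence $I_w$ is comparable to $(\det A_w)^2/P(w)^4$.

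The functions $f_t(w):=P(w)^tI_w$ are therefore multiplicative up to constant factors, uniformly in $t\in[1,2]$. It follows that $\sum_{w\in\mathbb X^k}f_t(w)=e^{-k\beta(t)+O(1)}$. The function $\beta$ is continuous, and it is positive because $\lambda_k$ decays exponentially. We have $G(n,k)=\sum_w\min_tn^tf_t(w)$, and we claim that, uniformly in $n$,
$$\log G(n,k)=\min_{1\le t\le2}[t\log n-k\beta(t)]+o(k).\tag{15}$$
The upper bound is immediate. For the lower bound, split $w$ into blocks of a fixed length $j$ and count the strings with a given empirical distribution $\nu$ of blocks. With $H(\nu)$ denoting entropy, this gives
$$\log G(n,k)\ge\max_\nu\min_t\Big[t\log n+\frac kj\big(H(\nu)+\mathbf E_\nu\log f_t\big)\Big]-\frac{Ck}j-o(k).$$
The bracket is concave in $\nu$ and affine in $t$, so the maximum and the minimum may be exchanged. The maximum of $H(\nu)+\mathbf E_\nu\log f_t$ is $\log\sum_{w\in\mathbb X^j}f_t(w)=-j\beta(t)+O(1)$. Letting $j\to\infty$ proves (15). Thus $\kappa(n)/\log n\to\min_tt/\beta(t)$, and Theorem 9 completes the proof. $\square$

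For long memory, we can compare $\mathbf S$ with all valid estimators, exact or not. Let $Z_k:=\sum_{w\in\mathbb X^k}P(w)^2$. By (3), $Z_k=e^{-kh_{\rm c}+O(1)}$, where $h_{\rm c}\in(0,h]$ is the Rényi entropy rate of order two.

**Theorem 11.** *Let $P$ be regular, and let the code have redundancy exponent at most $\gamma$.*

*(i) If $h_k-h=e^{-o(k)}$, then*
$$\liminf_{n\to\infty}\frac{\mathbf S(X_1^n)}{\log n}\ge\frac{2(1-\gamma)}h\quad\text{almost surely}.$$

*(ii) If $\sum_{w\in\mathbb X^k}P(w)^2I_w=e^{-o(k)}Z_k$ and $\gamma=0$, then*
$$\lim_{n\to\infty}\frac{\mathbf S(X_1^n)}{\log n}=\lim_{n\to\infty}\frac{L(X_1^n)}{\log n}=\frac2{h_{\rm c}}\quad\text{almost surely}.$$
*In this case, for every $\epsilon>0$, every estimator of level $\alpha$ satisfies*
$$P\big(\hat M(X_1^n)>(1+\epsilon)\mathbf S(X_1^n)\big)\le\alpha+o(1).$$

**Proof.** Fix a small $\epsilon>0$, and let $\delta>0$ be much smaller. For large $m$, put $s=\lceil m^\delta\rceil$ and $N=\lfloor m/(4s)\rfloor$. By regularity, $\psi_s\le m^{-c}$. Hence, by Theorem 6, an order $k=O(\log m)$ is refutable at length at most $m$ whenever some $U\subseteq\mathbb X^k$ satisfies
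$$\min_{w\in U}I_w\ge m^{-o(1)},\qquad R_U\ge m^{c'},\tag{16}$$
with $c'>0$ fixed. In both parts $M^P=\infty$. For each fixed $k$, a single context with $I_w>0$ gives (16), so we need only consider large $k$.

(i) We first check that $P\big(P(X_1^k)<e^{-k(h+\delta)}\big)$ decays exponentially. Split $X_1^k$ into blocks of a large fixed length $j$. Call a block $u$ bad if $-\log P(u)>j(h+\delta/3)$, and let $p_j$ be the probability of a bad block. Every block satisfies $-\log P(u)\le Cj$. By (3), the deviation requires a fraction $\delta'>0$ of bad blocks, where $\delta'$ does not depend on $j$. This has probability at most $(2Bp_j^{\delta'})^{\lfloor k/j\rfloor}$. The Shannon–McMillan theorem gives $p_j\to0$, so a large $j$ suffices.

Now take
$$U=\{w\in\mathbb X^k:P(w)\ge e^{-k(h+\delta)},\ I_w\ge(h_k-h)/2\}.$$
By (5) and the preceding estimate, $P(U)\ge(h_k-h)/(4\lambda_0)$ for large $k$. Consequently,
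$$R_U\ge e^{-o(k)}N\min\{1,Ne^{-k(h+\delta)}\}.$$
So (16) holds uniformly for $k\le(2-\epsilon)h^{-1}\log m$. Apply Theorem 8 with $m=n^{1-\gamma-\epsilon}$ and let $\epsilon\to0$.

(ii) Let $U$ consist of the contexts for which $I_w$ is at least half of $Z_k^{-1}\sum_vP(v)^2I_v$. Since $I_w\le\lambda_0$, the sum $Z_U:=\sum_{w\in U}P(w)^2$ equals $e^{-o(k)}Z_k$. As $P(w)\le\sqrt{Z_U}$ on $U$, we have
$$R_U\ge\min\{N^2Z_U,\,N\sqrt{Z_U}\}.$$
So (16) holds uniformly for $k\le(2-\epsilon)h_{\rm c}^{-1}\log m$. Theorem 8 gives $\liminf\mathbf S(X_1^n)/\log n\ge2/h_{\rm c}$ almost surely.

In the other direction, we use the usual first-moment estimate for repetitions, compare [6]. By (3) and (6),
$$P(L(X_1^n)\ge k)\le Bn^2Z_k+Bkn\sqrt{Z_k}.\tag{17}$$
For $k=\lceil(2+\epsilon)h_{\rm c}^{-1}\log n\rceil$, this is polynomially small in $n$. The Borel–Cantelli lemma along $n=2^j$ and the monotonicity of $L$ give $\limsup L(X_1^n)/\log n\le2/h_{\rm c}$. Since $\mathbf S\le L+1$, both limits follow. The last claim follows from Theorem 3 with $N=\lceil n\log^2n\rceil$, together with (17). $\square$

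An example for both parts is the ferromagnetic Ising chain on $\{-1,1\}$ with couplings $J_d=Jd^{-\zeta}$, where $J>0$ and $\zeta>2$. The following estimates hold in finite volumes and pass to the limit. Given a block of length $k$, the interaction between its two sides is at most $\sum_{d>k}(d-k)J_d$ in absolute value. Hence $\lambda_0<\infty$ and $\lambda_k=O(k^{2-\zeta})$.

If the bond between $X_0$ and $X_{k+1}$ is removed, their joint law given $w$ is log-supermodular, because this property is preserved by marginalization [13]. Restoring the bond makes their log odds ratio at least $4J_{k+1}$. Thus $|\rho(a,w,b)|\ge J_{k+1}$ for some single symbols $a,b$. It follows that $I_w^{(1)}\ge c(k+1)^{-2\zeta}$ for every $w$, and the same lower bound holds for $h_k-h$. Mixing the finite-volume laws over rational $J$ and $\zeta$ gives one code of redundancy exponent $0$ for the whole family.

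The ceiling (1) is therefore a limitation of the comparison with empirical entropy, and the data permit more. On the sources of Theorem 11(ii), a universal Markov order needs at least $e^{kh-o(k)}$ symbols to exceed $k$, even when it uses Kolmogorov complexity. The shuffle order needs $e^{kh_{\rm c}/2+o(k)}$ symbols, and no valid method needs exponentially fewer.

Two limitations remain. The optimal rates require a code of small redundancy, so we do not claim them for PPM or the Lempel–Ziv code, although consistency holds for both. Also, Theorem 9 compares $\mathbf S$ only with exact estimators. We leave open whether biased tests can pass the threshold $\kappa(n)$ when memory decays exponentially.
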